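# Who Gets the Middleman's Profit? An Arrow-Debreu Market with Perfect Price Discrimination, and a Complexity Threshold for it

Claude

*Autonomous unpublished manuscript*

## Abstract

Goel and Vazirani showed that Fisher markets with separable, piecewise-linear, concave (plc) utilities become tractable when goods are sold through a perfectly discriminating middleman. In their model his profit leaves the market. We study the closed economy, in which the agents own the goods, the middlemen and firms with separable plc production.

Assuming strong connectivity and no production out of nothing, we show that the complexity of this market is governed by the rank of the matrix of ownership shares. If the rank is at most two, an exact equilibrium can be computed in polynomial time, for any number of agents, goods and firms. At rank three the problem is PPAD-complete, even with only three middlemen and no production. The same threshold holds for traditional Arrow-Debreu markets with linear utilities and separable plc production.

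Our algorithm uses the recent polynomial time method of OpenAI for $\ell_\infty$-contractions. We also show that markets with a single middleman already encode simple stochastic games.

## 1 Introduction

Under plc utilities, computing an equilibrium is PPAD-complete both in Fisher's model and in the Arrow-Debreu model [3, 4, 23]. Goel and Vazirani [13] found a way around the first of these results. They placed between sellers and buyers a middleman who charges each buyer for utility rather than for goods, and showed that the resulting equilibria are the solutions of a rational convex program.

Their economy is open at both ends: the buyers' money comes from outside, and the middleman's profit is never spent. In the model of Arrow and Debreu [2], every dollar earned is somebody's income. Does price discrimination still make the market tractable when the middleman's profit, along with the sellers' revenue, returns to the buyers?

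The answer must depend on who receives the profit. If every agent owns a private middleman, she recovers whatever he takes from her, and we are back in the traditional model. If a single middleman serves everyone, his profit is pooled and divided in fixed proportions. The *ownership rank*, i.e., the rank of the matrix recording each agent's share in each middleman and firm, interpolates between these cases. It is one when everybody holds a fraction of the same portfolio, and at most two when all shares are held through two funds.

We determine the complexity for every rank, in markets that are strongly connected and produce nothing out of nothing (Section 2.3). For rank at most two, we compute an exact equilibrium in polynomial time. In particular, a single middleman makes the Arrow-Debreu exchange market with plc utilities tractable, however his shares and the goods are distributed. For rank three the problem is PPAD-complete. In our hard instances two of the middlemen serve only their own owners. Hence a market with one middleman remains tractable if one agent may bypass him and pay posted prices, and becomes PPAD-complete if two may.

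The threshold also applies to traditional markets. Efficient algorithms are known there for linear exchange markets [15], for weak gross substitutes [5], for certain technologies with constant returns to scale, which earn no profit [17], and for a constant number of goods or of participants [7, 12]. Garg and Vazirani [12] proved PPAD-completeness for linear utilities with separable plc production. We show that three firms suffice for this hardness, and that two firms, or any number of firms of ownership rank two, can be handled in polynomial time.

The algorithm searches over incomes, as in Negishi's approach [20] and its algorithmic use in [16]. An income has two parts. The value of the agent's endowment is a monotone and homogeneous function of all the incomes. This is closely related to the Gale-substitutes property of Garg, Tao and Végh [11], and we derive it by Topkis's lattice argument [22]. Dividends are not monotone, but at rank two the vector of dividends is described, up to scale, by one number. With that number fixed, a slight perturbation of the income equations is a contraction, as is familiar from nonlinear Perron-Frobenius theory [18]. We find the number by bisection, in the spirit of the algorithm for rank-1 games [1].

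The contraction factor is exponentially close to 1, so plain iteration gives no polynomial bound. We use instead the recent algorithm of OpenAI [21], in Fearnley's formulation [10]. Both are preprints, and our polynomial time bounds rely on them through Theorem 9. Some tool of this strength is needed, since we show that simple stochastic games [6], for which no polynomial time algorithm was known before [21], reduce to the market with one middleman.

Existence and welfare in general equilibrium with a perfectly discriminating monopolist were studied by Edlin, Epelbaum and Heller [8]. To our knowledge, neither the computational question for the closed economy nor the role of the ownership rank has been considered before.

### 1.1 Outline of the paper

Section 2 defines the model. Section 3 studies the market with fixed incomes, and Section 4 turns nearly consistent incomes into an exact equilibrium. Section 5 gives the algorithm, and Section 6 a uniqueness theorem for a single middleman. Section 7 introduces the device behind both reductions: from stochastic games in Section 8, and from a PPAD-complete problem in Section 9.

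## 2 The Market Model

### 2.1 Agents, goods and segments

Let $B$ be a set of $n$ agents and $G$ a nonempty set of divisible goods. Put $V=B\cup G$ and $N=|V|$. Agent $i$ owns $e_{ij}\ge 0$ units of good $j$, and $c_j=\sum_i e_{ij}$.

Utility functions and production functions are additively separable, piecewise-linear and concave. We describe them by listing their pieces of positive slope, called *segments*. Segment $s$ has a source $j(s)\in G$, a target $v(s)\in V$, a slope $u_s>0$ and a length $l_s\in(0,\infty]$. It accepts an amount $x_s\in[0,l_s]$ of its source. If the target is an agent, she obtains $u_sx_s$ units of utility. If the target is a good, $u_sx_s$ units of it are produced. Parallel segments may have equal slopes. Write

$$U_v(x)=\sum_{s:\,v(s)=v}u_sx_s,\qquad O_j(x)=\sum_{s:\,j(s)=j}x_s .$$

All finite parameters are rational, and $L$ denotes the size of the input. A quantity is *exponentially bounded* if it is at most $2^{\mathrm{poly}(L)}$. All norms are maximum norms.

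### 2.2 The middlemen, the firms and their owners

Each segment is operated by one *company*. All segments entering an agent are operated by the same company, her *middleman*, and she is his *client*. A company operating production segments is a *firm*. Agent $i$ holds a share $\alpha_{ih}\ge0$ of company $h$, where $\sum_i\alpha_{ih}=1$. The *ownership rank* is the rank of the matrix $(\alpha_{ih})$, whose columns we denote by $\alpha_h$.

As in [13], agent $i$ names a rate $r_i$ of utility per dollar. Her middleman buys at market prices, charges her at this rate, and sells nothing at a loss. We collect prices and rates in one vector $\pi\in\mathbf R^V$, where $\pi_j$ is the price of good $j$ and $\pi_i=1/r_i$. The *margin* of segment $s$ and the *profit* of company $h$ are

$$\mu_s(\pi)=u_s\pi_{v(s)}-\pi_{j(s)},\qquad \Pi_h(\pi)=\sum_{s\text{ operated by }h,\ l_s<\infty} l_s\,\mu_s(\pi)^+ .$$

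An *equilibrium* consists of $\pi>0$ and a real vector $x$, with $0\le x_s\le l_s$, such that:

- **(E1)** If $\mu_s(\pi)>0$ then $x_s=l_s$, and if $\mu_s(\pi)<0$ then $x_s=0$.
- **(E2)** $O_j(x)=c_j+U_j(x)$ for every good $j$.
- **(E3)** $\pi_iU_i(x)=\sum_je_{ij}\pi_j+\sum_h\alpha_{ih}\Pi_h(\pi)$ for every agent $i$.

Condition (E1) forces $\mu_s\le0$ on infinite segments. On production segments it says that firms maximize profit. On utility segments, together with (E3), it says that each agent spends her income at her optimal rate [13, Section 2.3]. Multiplying $\pi$ by a positive number preserves all three conditions.

### 2.3 Assumptions

The *economy graph* has vertex set $V$, an arc $j(s)\to v(s)$ for every infinite segment $s$, and an arc $i\to j$ whenever $e_{ij}>0$. Throughout, markets are assumed to satisfy the following versions of the usual sufficient conditions for existence (compare [12]).

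- **(A1)** Along every directed cycle of segments, the product of the slopes is less than 1.
- **(A2)** The economy graph is strongly connected.

### 2.4 Traditional markets as special cases

Suppose an agent is the sole owner and sole client of a middleman who does not produce. His profit then cancels in her condition (E3), and she buys an optimal bundle at posted prices.

Next suppose all utilities are linear, i.e., all utility segments are infinite. The middlemen then earn nothing from them, so these segments may be assigned to any company. We obtain the traditional Arrow-Debreu market with linear utilities and separable plc production.

### 2.5 Two linear programming tools

The first tool is standard. The least $\eta\ge0$ for which $Az\le b+\eta\mathbf 1$ is feasible is the optimum of an LP, and so has polynomial size [14]. This gives:

**Lemma 1** *There is a polynomial $q$ such that, if a rational system of linear equations and inequalities of size at most $S$ can be satisfied up to additive error $2^{-q(S)}$, then it is feasible.*

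The second tool is to use money variables, as in [12]. Call a segment *forced*, *active* or *undesirable* at $\pi$ according as its margin is positive, zero or negative. Fix such a labelling, with no infinite segment forced. Introduce variables $\pi_v$ and $f_s$. Let $g_s$ stand for $f_s+l_s\mu_s(\pi)$ if $s$ is labelled forced, and for $f_s$ otherwise. Consider the linear system

$$
\begin{aligned}
&\mu_s(\pi)\ge0,\quad f_s=l_s\pi_{j(s)} &&\text{for forced } s,\\
&\mu_s(\pi)=0,\quad 0\le f_s\le l_s\pi_{j(s)} &&\text{for active } s,\\
&\mu_s(\pi)\le0,\quad f_s=0 &&\text{for undesirable } s,\\
&\textstyle\sum_{j(s)=j}f_s=c_j\pi_j+\sum_{v(s)=j}g_s &&\text{for } j\in G.
\end{aligned}\tag{1}
$$

The upper bound on $f_s$ is omitted when $l_s=\infty$.

**Lemma 2** *Let $\pi>0$ and $f_s=\pi_{j(s)}x_s$. If $(\pi,x)$ satisfies (E1) and (E2), then $(\pi,f)$ solves (1) for the labelling of $\pi$. Conversely, if $(\pi,f)$ solves (1) for some labelling, then (E1) and (E2) hold, and*

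$$\pi_iU_i(x)=\sum_{v(s)=i}g_s,\qquad \Pi_h(\pi)=\sum_{s\text{ operated by }h}(g_s-f_s).$$

**Proof :** Each of the first three lines of (1) gives $g_s=u_s\pi_{v(s)}x_s$. The last line is therefore (E2) multiplied by $\pi_j$, and $g_s-f_s=\mu_sx_s$. The claims follow. □

## 3 A Convex Program for Fixed Incomes

For $m\in\mathbf R^B$ with $m>0$, a *Fisher equilibrium for $m$* is defined by replacing (E3) with $\pi_iU_i(x)=m_i$. The convex program of [13] takes the form

$$\text{maximize }\sum_im_i\log U_i(x)\quad\text{over}\quad X=\{x:\ 0\le x_s\le l_s,\ \ O_j(x)\le c_j+U_j(x)\ \ \forall j\}.\tag{2}$$

With the convention $\infty\cdot0=0$, its dual is to minimize, over $\pi>0$,

$$D_m(\pi)=\sum_jc_j\pi_j+\sum_sl_s\,\mu_s(\pi)^+-\sum_im_i\log\pi_i .$$

Lemmas 3 and 5 are essentially known [13, 24]. We include proofs for the form we need.

**Lemma 3** *A Fisher equilibrium for $m$ exists. A pair $(\pi,x)$ is one if and only if $x$ solves (2) and $\pi$ minimizes $D_m$.*

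**Proof :** By (A1) there are weights $q_j>0$ on the goods such that, with $q_i=0$ on the agents, $q_{j(s)}>u_sq_{v(s)}$ for every $s$. Summing the supply constraints with these weights gives $\sum_s(q_{j(s)}-u_sq_{v(s)})x_s\le\sum_jq_jc_j$. So $X$ is a polytope.

By (A2), each agent can be reached along infinite segments from a good with $c_j>0$. Hence some point of $X$ gives every agent positive utility, and (2) has an optimal solution $x$. Let $\pi_j\ge0$ be the KKT multipliers of the supply constraints, and put $\pi_i=m_i/U_i(x)$. The KKT conditions give (E1). By (A2), every good has a path of infinite segments to an agent, and $\pi_{j(s)}\ge u_s\pi_{v(s)}$ along it. Therefore $\pi>0$, and complementary slackness gives (E2).

For any $x\in X$ and $\pi>0$,

$$\sum_i\pi_iU_i(x)=\sum_s\mu_sx_s+\sum_j\pi_j\big(O_j(x)-U_j(x)\big)\le\sum_sl_s\mu_s^++\sum_jc_j\pi_j,\tag{3}$$

with equality exactly when (E1) and (E2) hold. Also $m_i\log U_i\le\pi_iU_i-m_i\log\pi_i+m_i\log m_i-m_i$, with equality exactly when $\pi_iU_i=m_i$. So the objective of (2) is at most $D_m(\pi)+\sum_i(m_i\log m_i-m_i)$, with equality exactly at Fisher equilibria. Since one exists, the lemma follows. □

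The optimal utilities $U_i^*$ are unique, by strict concavity. Prices need not be unique, so we select the lowest ones.

**Lemma 4** *Among the minimizers of $D_m$ there is a coordinatewise least one, $\pi(m)$. It is homogeneous, i.e., $\pi(\lambda m)=\lambda\pi(m)$ for $\lambda>0$, and monotone, i.e., $\pi(m)\le\pi(m')$ for $m\le m'$.*

**Proof :** Let $\wedge$ and $\vee$ denote coordinatewise minimum and maximum. We claim that for $m\le m'$,

$$D_m(\pi\wedge\pi')+D_{m'}(\pi\vee\pi')\le D_m(\pi)+D_{m'}(\pi').\tag{4}$$

The linear terms agree. The margins of $s$ at $\pi\wedge\pi'$ and $\pi\vee\pi'$ lie between $\mu_s(\pi)$ and $\mu_s(\pi')$ and have the same sum, so convexity handles the term of $s$. The logarithmic terms of agent $i$ agree if $\pi_i\le\pi'_i$. Otherwise those on the right exceed those on the left by $(m'_i-m_i)\log(\pi_i/\pi'_i)\ge0$. This proves (4).

Fix an optimal $x$. By Lemma 3, the minimizers of $D_m$ form the polyhedron

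$$\{\pi:\ \pi_i=m_i/U_i^*\ \ \forall i\in B,\quad \mu_s(\pi)\ge0\text{ if }x_s>0,\quad \mu_s(\pi)\le0\text{ if }x_s<l_s\},\tag{5}$$

all of whose points are positive by (A2). By (4) with $m'=m$, it is closed under $\wedge$. So the point minimizing $\sum_v\pi_v$ is its least element.

Homogeneity is clear from the definition of a Fisher equilibrium. Finally, (4) shows that $\pi(m)\wedge\pi(m')$ minimizes $D_m$, which gives monotonicity. □

**Lemma 5** *For rational $m$, the vector $\pi(m)$ is rational and can be computed in polynomial time.*

**Proof :** Take (1) for the labelling of $\pi(m)$, and add $\pi\ge0$ and $\sum_{v(s)=i}g_s=m_i$ for all $i$. This polyhedron contains a point with $\pi>0$, so such points are dense in it. By Lemmas 2 and 3, they all have $\pi_i=m_i/U_i^*$. Thus $\pi_i$ is constant on a rational polyhedron of polynomial size, and $U_i^*$ is a rational number of polynomial size.

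The objective of (2) is strongly concave in the utilities on the bounded set $X$. So the ellipsoid method approximates $U^*$ to any polynomial number of bits, and continued fractions recover it exactly [14]. One LP then gives an optimal $x$, and another gives the least point of (5). □

Define the *endowment values* and the *incomes* generated by $m$ as

$$R_i(m)=\sum_je_{ij}\pi_j(m),\qquad I(m)=R(m)+\sum_h\Pi_h(m)\,\alpha_h,$$

where $\Pi_h(m)$ abbreviates $\Pi_h(\pi(m))$. All these maps are nonnegative and homogeneous, and $R$ is monotone. Equality in (3) gives

$$\sum_iI_i(m)=\sum_iR_i(m)+\sum_h\Pi_h(m)=\sum_im_i.\tag{6}$$

Let $d(m,m')=\max_i|\log(m_i/m'_i)|$. By Lemma 4, $\pi(m)\le e^{d(m,m')}\pi(m')$. Consequently,

$$\|\pi(m)-\pi(m')\|\le H\,\|\pi(\mathbf 1)\|\;d(m,m')\qquad\text{whenever } m,m'\le H\mathbf 1.\tag{7}$$

By Lemma 5, $\|\pi(\mathbf 1)\|$ is exponentially bounded. So for exponentially bounded $H$, the maps $R$, $\Pi_h$ and $I$ have exponentially bounded Lipschitz constants with respect to $d$ on this range.

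## 4 From Approximate Incomes to an Exact Equilibrium

Define the *error* of $m$ to be $\|m-I(m)\|/\sum_im_i$.

**Lemma 6** *There is an $\varepsilon_0=2^{-\mathrm{poly}(L)}$, computable in polynomial time, such that from any rational $m>0$ of error at most $\varepsilon_0$ an exact equilibrium can be computed in polynomial time.*

**Proof :** Scale $m$ so that $\sum_im_i=1$, and let $\pi=\pi(m)$. Choose an exponentially bounded integer $K\ge\max(2,n)$ such that $U_i\le K$ on $X$ and all slopes and nonzero endowments are at least $1/K$. We require $\varepsilon_0\le K^{-3N}$.

First we bound $\pi$ from below. We have $\pi_i\ge m_i/K$ for every agent, so some agent $i_0$ has $\pi_{i_0}\ge K^{-2}$. Let $v\to w$ be an arc of the economy graph. If $v$ is a good then $\pi_v\ge\pi_w/K$. If $v$ is an agent then $m_v\ge I_v(m)-\varepsilon_0\ge\pi_w/K-\varepsilon_0$. In both cases $\pi_v\ge K^{-2}\pi_w-\varepsilon_0$. By induction, a vertex with a path of $k\le N-1$ arcs to $i_0$ has $\pi_v\ge K^{-3k-2}$. By (A2), $\pi\ge K^{-3N}\mathbf 1$.

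Now take (1) for the labelling of $\pi$. Add the bounds $\pi_v\ge K^{-3N}$ and the equations (E3), written linearly by Lemma 2. The size of this system is bounded by a polynomial in $L$ that does not depend on $m$ or $\varepsilon_0$. The Fisher equilibrium for $m$ satisfies it up to error $\varepsilon_0$. For a suitable $\varepsilon_0$, Lemma 1 shows that the system is feasible. Solve it. By Lemma 2, the solution yields an equilibrium. □

From here on, fix $\varepsilon=\varepsilon_0/(n+3)$. The next statement can also be deduced from [12].

**Corollary 7** *For any ownership rank, a rational equilibrium exists, and finding one is in PPAD.*

**Proof :** By (6), $\Phi(m)=(1-n\varepsilon)I(m)+\varepsilon\mathbf 1$ maps the simplex $\{m\ge\varepsilon\mathbf 1,\ \sum_im_i=1\}$ to itself. It is computable in polynomial time and, by (7), has an exponentially bounded Lipschitz constant. So a rational $m$ with $\|m-\Phi(m)\|\le\varepsilon$ exists, and finding one is in PPAD [9]. Its error is at most $(n+1)\varepsilon$, and Lemma 6 applies. □

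## 5 A Polynomial Time Algorithm for Rank at Most Two

We prove the following theorem in this section.

**Theorem 8** *For markets satisfying (A1) and (A2) and having ownership rank at most two, an exact equilibrium can be computed in polynomial time.*

We use the algorithm for contractions in the following form, which asks only for signs.

**Theorem 9** (OpenAI [21]; see Fearnley [10, Sections 2 and 3]) *Let $z^*\in\{1,\dots,Q\}^n$ be an unknown vector with even coordinates. Suppose an oracle assigns to each $z\in\{1,\dots,Q\}^n$ a vector of $n$ signs such that, whenever $|z_i-z_i^*|=\|z-z^*\|$, the $i$th sign is $+$ if $z_i\le z^*_i$ and $-$ otherwise. Then $z^*$ can be found with time and number of queries polynomial in $n$ and $\log Q$.*

### 5.1 Fixing the dividends

The columns $\alpha_h$ are probability vectors spanning a space of dimension at most two, so they lie on a line. Let $a$ and $b$ be the two extreme columns, possibly equal, and write $\alpha_h=\lambda_ha+(1-\lambda_h)b$ with $\lambda_h\in[0,1]$.

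For $\tau\in[0,1]$, let $a(\tau)=\tau a+(1-\tau)b$. We pay out $a(\tau)$ as dividends, whatever the true profits are. We also impose a small tax and a small subsidy. With $H=1/\varepsilon+n+1$, define

$$F_\tau(m)_i=\min\{H,\ (1-\varepsilon)R_i(m)+a_i(\tau)+\varepsilon\}.$$

Let $\theta=\varepsilon/H$.

**Lemma 10** *For all $m,m'>0$, we have $d(F_\tau(m),F_\tau(m'))\le(1-\theta)\,d(m,m')$. The unique fixed point $m(\tau)$ lies in $[\varepsilon,H]^n$ and satisfies*

$$m=(1-\varepsilon)R(m)+a(\tau)+\varepsilon\mathbf 1.\tag{8}$$

*Moreover, $d(m(\tau),m(\tau'))\le|\tau-\tau'|/(\varepsilon\theta)$.*

**Proof :** Write $F_\tau(m)_i=\psi(R_i(m))$, where $\psi(r)=\min\{H,(1-\varepsilon)r+k\}$ and $k\ge\varepsilon$. The derivative of $t\mapsto\log\psi(e^tr)$ is $1-k/\psi\le1-\theta$ below the cap $H$, and 0 above it. Hence $\psi(e^tr)\le e^{(1-\theta)t}\psi(r)$ for $t\ge0$. Since $R(m)\le e^{d(m,m')}R(m')$, and symmetrically, the first claim follows. Banach's theorem gives the fixed point.

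At the fixed point, (6) gives $\sum_im_i\le(1-\varepsilon)\sum_im_i+1+n\varepsilon$. So $\sum_im_i\le1/\varepsilon+n<H$. The cap is not attained, and (8) holds.

Finally, $F_\tau\ge\varepsilon\mathbf 1$ and $\|a-b\|\le1$, so $d(F_\tau(m),F_{\tau'}(m))\le|\tau-\tau'|/\varepsilon$. With the contraction inequality, this gives the last claim. □

The next proof is the reduction of contractions to Theorem 9 (cf. [10, Section 4]), allowing for inexact evaluation.

**Lemma 11** *Given rational $\tau$ and $\eta\in(0,1)$, a rational $m$ with $d(m,m(\tau))\le2\eta$ can be computed in time polynomial in $L$ and the sizes of $\tau$ and $\eta$.*

**Proof :** In logarithmic coordinates, $f(y)=\log F_\tau(e^y)$ is a $(1-\theta)$-contraction in the maximum norm, with fixed point $y^*\in[\log\varepsilon,\log H]^n$. Let $\sigma=\theta^2\eta/20$. Cover a slightly larger box by a rational grid of mesh $\sigma$, identified with $\{1,\dots,Q\}^n$. Some grid point $z^*$ with even indices has $\|z^*-y^*\|\le\sigma$.

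Run the algorithm of Theorem 9. On a query $z$, compute $w$ with $\|w-f(z)\|\le\sigma$, by applying Lemma 5 to a rational approximation of $e^z$. If $\|w-z\|\le\theta\eta/2$, stop with $z$, since then $\|z-y^*\|\le\|f(z)-z\|/\theta\le\eta$. Otherwise, answer with the signs of $w-z$.

We check that these answers are legal for $z^*$. Put $\Delta=\|z-y^*\|$. Then $\Delta\ge\|f(z)-z\|/2>\theta\eta/5$, so $\theta\Delta>4\sigma$. Let $|z_i-z_i^*|=\|z-z^*\|$, and suppose $z_i\le z_i^*$. Then $y_i^*-z_i\ge\Delta-2\sigma$, while $f_i(z)\ge y^*_i-(1-\theta)\Delta$. Therefore $w_i-z_i\ge\theta\Delta-3\sigma>0$. The case $z_i>z_i^*$ is symmetric.

So we either stop or obtain $z^*$. In both cases we have a point within $\eta$ of $y^*$. Exponentiate it and round. □

### 5.2 Choosing the dividends

At $m=m(\tau)$, let $P=\sum_h\Pi_h(m)$ be the total profit and $P_a=\sum_h\lambda_h\Pi_h(m)$ the part of it that is paid out according to $a$. Define

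$$\varphi(\tau)=P_a-\tau P .$$

Since $0\le P_a\le P$, we have $\varphi(0)\ge0\ge\varphi(1)$. By (7) and Lemma 10, $\varphi$ has an exponentially bounded Lipschitz constant $\Lambda$.

The function $\varphi$ tests only the proportions in which dividends are paid. Conservation of money takes care of their total.

**Lemma 12** *If $|\varphi(\tau)|\le\varepsilon$, then $m(\tau)$ has error at most $(n+2)\varepsilon$.*

**Proof :** Let $m=m(\tau)$ and $W=\sum_im_i$. By (8), $W\ge1$ and

$$m-R(m)-a(\tau)=\varepsilon(\mathbf 1-R(m)).$$

Each entry on the right has absolute value at most $\varepsilon W$. Summing the entries and using (6) gives $|P-1|\le n\varepsilon W$. The true dividends are $P_a\,a+(P-P_a)\,b=P\,a(\tau)+\varphi(\tau)(a-b)$. Hence

$$m-I(m)=\varepsilon(\mathbf 1-R(m))+(1-P)\,a(\tau)-\varphi(\tau)(a-b),$$

which has norm at most $(n+2)\varepsilon W$. □

**Algorithm 13**

1. Set $\tau_0\leftarrow0$ and $\tau_1\leftarrow1$.
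2. Set $\tau\leftarrow(\tau_0+\tau_1)/2$. Using Lemma 11, compute $\tilde\varphi$ within $\varepsilon/3$ of $\varphi(\tau)$.
3. If $\tilde\varphi>2\varepsilon/3$, set $\tau_0\leftarrow\tau$ and go to Step 2. If $\tilde\varphi<-2\varepsilon/3$, set $\tau_1\leftarrow\tau$ and go to Step 2.
4. Using Lemma 11, compute a rational $m$ whose error exceeds that of $m(\tau)$ by at most $\varepsilon$.
5. Apply Lemma 6 to $m$.

**Proof of Theorem 8 :** By (7), Steps 2 and 4 need $m(\tau)$ to only polynomially many bits. The algorithm maintains $\varphi(\tau_0)\ge0\ge\varphi(\tau_1)$. Once $\tau_1-\tau_0\le\varepsilon/(3\Lambda)$, the midpoint has $|\varphi|\le\varepsilon/3$, so Step 4 is reached after polynomially many iterations. At that point $|\varphi(\tau)|\le\varepsilon$. By Lemma 12, $m$ has error at most $(n+3)\varepsilon=\varepsilon_0$, and Step 5 returns an equilibrium. □

## 6 Uniqueness with a Single Middleman

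The following comparison argument is standard [18]. It is used again in Section 8.

**Lemma 14** *Let $A$ be a monotone, homogeneous map with nonnegative values, defined on the positive or on the nonnegative vectors. Let $r>0$ be a vector and $t\ge0$. If $y=A(y)+r$ and $z=A(z)+tr$, then $z=ty$.*

**Proof :** Note that $y>0$. Let $\lambda=\max_iz_i/y_i$, attained at $i$. If $\lambda>t$, then $z_i\le\lambda A_i(y)+tr_i<\lambda y_i$, a contradiction. Symmetrically, $\min_iz_i/y_i\ge t$. □

**Theorem 15** *Consider a market with no production and one middleman, in whom every agent holds a positive share. Suppose that for every good $j$, no set of segments with source $j$ has total length exactly $c_j$. If some equilibrium has positive profit, then the equilibrium vector $\pi$ is unique up to scaling, and the equilibrium utilities are unique.*

**Proof :** Fix $m$ and an optimal $x$ in (2). Every good has a partly filled segment, so (5) is the single point $\pi(m)$. Hence the income vector $m$ of any equilibrium satisfies $m=R(m)+t\alpha_1$, where $t$ is the profit. Scale the given equilibrium so that $t=1$, and apply Lemma 14. □

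## 7 Pricing Systems

Both of our reductions use markets in which the allocation is essentially fixed in advance, while prices are set by agents who buy tiny amounts. We describe the limiting object first.

A *pricing system* has agents, middlemen and shares as before, and a nonempty set of *lots*. Lot $J$ has an owner $o(J)$, a consumer $i(J)$, a rational weight $w_J>0$ and a *rule* $\rho_J(\beta)$. A rule is the minimum or the maximum of two terms of the form $\zeta\beta_i$, with $\zeta\ge0$ rational. The two terms may coincide. For $\beta\in\mathbf R^B$ with $\beta\ge0$, put

$$p_J=\min\{w_J\beta_{i(J)},\ \rho_J(\beta)\},\qquad t_h=\sum_{J:\ i(J)\text{ is a client of }h}\big(w_J\beta_{i(J)}-p_J\big).$$

A *solution* is a nonzero $\beta\ge0$ such that

$$\sum_{J:\,i(J)=i}w_J\beta_i=\sum_{J:\,o(J)=i}p_J+\sum_h\alpha_{ih}t_h\qquad\forall i\in B.\tag{9}$$

**Lemma 16** *Solving a pricing system reduces in polynomial time to finding an equilibrium of a market that has the same agents, middlemen and shares, has no production, and satisfies (A1) and (A2).*

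**Proof :** Let $M\ge1$ bound all weights and coefficients. Let $\delta\le1/10$, to be chosen below, be smaller than all the positive ones.

Each lot $J$ becomes a good with supply $1+3\delta$. Its owner holds one unit, and every agent holds a further $3\delta/n$. The good has the following segments:

- a *main* segment into $i(J)$, of slope $w_J$ and length 1;
- for each of the two terms $\zeta\beta_i$ of $\rho_J$, provided $\zeta>0$, a *probe* into $i$ of slope $\zeta$, whose length is $2\delta$ if the rule is a minimum and $4\delta$ if it is a maximum;
- an infinite segment of slope $\delta$ into every agent.

Both assumptions clearly hold. Take an equilibrium, let $\beta_i=\pi_i$, and scale so that $\max_i\beta_i=1$. Define $p_J$ from $\beta$ as above. We claim that

$$\pi_J=\max\{p_J,\delta\}.$$

The infinite segments give $\pi_J\ge\delta$. If $\pi_J<p_J$, then the main segment is forced, and so are probes of total length at least $4\delta$. This exceeds the supply. If $\pi_J>\max\{p_J,\delta\}$, then the infinite segments are empty. In addition, either the main segment is empty, and at most $8\delta$ is sold, or $\rho_J(\beta)<\pi_J$, and at most $1+2\delta$ is sold. Both cases contradict (E2), which proves the claim.

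Now compare the contributions of $J$ to (E3) and to (9).

- *Payment on the main segment.* If this segment is not full, then $w_J\beta_{i(J)}\le\pi_J$. In that case either $\pi_J=\delta$, or the infinite segments are empty and the main segment carries at least $1-5\delta$. So the payment is always within $5M\delta$ of $w_J\beta_{i(J)}$.
- *Profit on the main segment.* This is $(w_J\beta_{i(J)}-\pi_J)^+$, which is within $\delta$ of $w_J\beta_{i(J)}-p_J$.
- *The other segments.* Their payments total at most $8M\delta+\delta(1+3\delta)\le10M\delta$. Their profits lie between 0 and their payments.
- *Endowments.* An agent's holding of $J$ is worth $p_J$ if she is $o(J)$ and 0 otherwise, up to $4M\delta$.

Thus $\beta$ satisfies (9) up to $30M\delta$ times the number of lots.

Record which term attains each minimum and maximum at $\beta$, and an agent $i_0$ with $\beta_{i_0}=1$. The inequalities expressing these choices, together with $\beta\ge0$, $\beta_{i_0}=1$ and (9), form a linear system. Its size is polynomial in that of the pricing system and does not depend on $\delta$. Choose $\delta$, of polynomial size, so small that Lemma 1 applies. Solving the linear system gives a solution of the pricing system. □

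## 8 One Middleman and Simple Stochastic Games

**Theorem 17** *Solving a simple stochastic game reduces in polynomial time to finding an equilibrium of a market with one middleman and no production, satisfying (A1) and (A2).*

**Proof :** By Condon's reduction to stopping games [6], it suffices to find the unique solution $y$ of a system

$$y_v=r_v+\gamma\cdot\mathrm{op}_v(y_{v'},y_{v''}).$$

Here $v',v''$ are the successors of vertex $v$, the operation $\mathrm{op}_v$ is minimum, maximum or average, $\gamma\in(0,1)$ is rational, and $r_v\in\{0,1-\gamma\}$. A sink is its own successor. All $y_v$ lie in $[0,1]$.

Add 1 to every $r_v$, which adds $C=1/(1-\gamma)$ to every $y_v$. Now $r>0$, and $\gamma y_w\le\gamma(C+1)\le C\le y_v$ for all $v$ and $w$.

Build a pricing system with one agent for each vertex, and one middleman whose shares are proportional to $r$. Agent $v$ owns and consumes two lots of weight $1/2$. If $\mathrm{op}_v$ is a minimum or a maximum, both lots have the rule $\mathrm{op}_v(\frac\gamma2\beta_{v'},\frac\gamma2\beta_{v''})$. If it is an average, their rules are $\frac\gamma2\beta_{v'}$ and $\frac\gamma2\beta_{v''}$.

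Let $A_v(\beta)$ be the sum of $p_J$ over the two lots of $v$. The map $A$ is monotone and homogeneous, and (9) reads $\beta=A(\beta)+tr$ with $t=t_1/\sum_vr_v\ge0$. At $\beta=y$ every $p_J$ equals its rule, because $\gamma y_w\le y_v$. Hence $y=A(y)+r$. By Lemma 14, any solution has $\beta=ty$, and $t>0$ since $\beta\ne0$. So $y=\beta/t$, and Lemma 16 completes the proof. □

## 9 PPAD-Completeness for Three Middlemen

Mehta [19] proved that the following problem, 2D-Linear-FIXP, is PPAD-hard. We are given a circuit built from rational constants, addition, maximum and multiplication by rational constants, which computes a map $f:[0,1]^2\to[0,1]^2$. We must find a fixed point of $f$.

Rules cannot subtract, so we first remove negation. Call a circuit *monotone* if it has no constant gates and uses only addition, minimum, maximum and multiplication by nonnegative rationals.

**Lemma 18** *From $f$ one can construct in polynomial time a monotone circuit, with inputs $\beta_1,\beta_2,\beta_3\ge0$ and outputs $y_1,y_2,y_3$, such that whenever $T=\beta_1+\beta_2+\beta_3>0$:*

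1. *$y_h\ge T/20$ for every $h$;*
2. *if $y_h$ is a largest output, then $y_h<\beta_h$;*
3. *if $y_1=y_2=y_3$, then $(12\beta_1/T-3,\ 12\beta_2/T-3)$ is a fixed point of $f$.*

**Proof :** Let $\chi(z)=\min\{1,\max\{0,12z-3\}\}$. On the triangle $\{z\ge0,\ z_1+z_2+z_3=1\}$, define

$$\Gamma_h(z)=\frac{3+f_h(\chi(z_1),\chi(z_2))}{12}\quad(h=1,2),\qquad\Gamma_3=1-\Gamma_1-\Gamma_2 .$$

Every $\Gamma_h$ is at least $1/4$. If $\Gamma(z)=z$, then $(12z_1-3,12z_2-3)$ is a fixed point of $f$.

Put $E_h=\beta_h-T\,\Gamma_h(\beta/T)$. Then $\sum_hE_h=0$ and $|E_h|\le T$. Replacing each constant gate $c$ by $cT$ gives a circuit for the $E_h$ that uses only addition, maximum and multiplication by rationals.

For each gate $z$ of this circuit we construct a rational $C_z\ge0$ and monotone gates computing $z^+=C_zT+z$ and $z^-=C_zT-z$.

- For an input take $C_z=1$. Here $T-\beta_h$ is the sum of the other two inputs.
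- For $z=v+w$ take $C_z=C_v+C_w$ and $z^\pm=v^\pm+w^\pm$.
- For $z=\zeta v$ take $C_z=|\zeta|C_v$. Put $z^\pm=|\zeta|v^\pm$ if $\zeta\ge0$, and $z^\pm=|\zeta|v^\mp$ otherwise.
- For $z=\max\{v,w\}$ take $C_z=C_v+C_w$, with $z^+=\max\{v^++C_wT,\ w^++C_vT\}$ and $z^-=\min\{v^-+C_wT,\ w^-+C_vT\}$.

The numbers $C_z$ have polynomial size. After adding multiples of $T$ and scaling, we obtain the outputs $y_h=(CT+E_h)/(10C)$ for one common $C\ge2$. Thus $T/20\le y_h\le3T/20$.

If $y_h$ is largest, then $E_h\ge0$, so $\beta_h\ge T/4>y_h$. If all outputs are equal, then all $E_h$ vanish, and $\beta/T$ is a fixed point of $\Gamma$. □

**Theorem 19** *Finding an equilibrium of a market that satisfies (A1) and (A2) and has ownership rank three is PPAD-complete. This holds even if there is no production and there are three middlemen, two of whom have a single client who is also their sole owner.*

**Proof :** Membership is Corollary 7. By Lemma 16, it suffices to build a pricing system whose solutions yield fixed points of $f$.

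Take the circuit of Lemma 18, and let $M$ be the largest value of a gate on the input $(1,1,1)$. By monotonicity and homogeneity, every gate has a value in $[0,MT]$ on any nonnegative input.

There are three *traders* $1,2,3$, who stand for the inputs. Trader $h$ is the sole owner of middleman $h$ and is his client. Every other gate $v$ is an agent who holds no shares and is a client of middleman 1. Let $v_h$ be the gate that outputs $y_h$. The lots are as follows.

- Each gate agent $v$ owns and consumes a lot of weight 1 with rule 0.
- If $v$ is a minimum, a maximum or a multiple, she also owns a lot whose rule is this operation applied to the variables of her predecessors. If $v$ is the sum of $v'$ and $v''$, she instead owns two further lots, with rules $\beta_{v'}$ and $\beta_{v''}$. These *gate lots* have weight $60M$ and are consumed by trader 1.
- For $h=1,2,3$ there is a lot $J_h$ of weight 1 with rule $\max\{\beta_{v_h},\beta_h/20\}$. It is consumed by trader $h$ and owned by the next trader in cyclic order.

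Let $\beta$ be a solution. For $h=2,3$, equation (9) reads $\beta_h=p_{J_{h-1}}+(\beta_h-p_{J_h})$. So the three lots $J_h$ have a common price $p$, and

$$p=\min\big\{\beta_h,\ \max\{\beta_{v_h},\beta_h/20\}\big\}\qquad(h=1,2,3).\tag{10}$$

In particular $\beta_h/20\le p\le\beta_1$ for all $h$, whence $60M\beta_1\ge MT$.

For a gate agent $v$, equation (9) says that $\beta_v$ is the total price of her gate lots. We show by induction along the circuit that $\beta_v$ is the value of gate $v$. If this holds for her predecessors, then the rules of her gate lots are at most $MT\le60M\beta_1$. So their prices equal their rules, as required. Since $\beta\ne0$, it follows that $T>0$.

By part 1 of Lemma 18, (10) becomes $p=\min\{\beta_h,y_h\}$. Let $y_h$ be a largest output. By part 2, $p=y_h$. Every output is at least $p$, so all three are equal. Part 3 now gives a fixed point of $f$. □

**Corollary 20** *Consider traditional Arrow-Debreu markets with linear utilities and separable plc production, satisfying (A1) and (A2), in which a firm may make several goods. An exact equilibrium can be computed in polynomial time if the ownership matrix of the firms has rank at most two. The problem is PPAD-complete with three firms.*

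**Proof :** The algorithm and membership in PPAD follow from Section 2.4, Theorem 8 and Corollary 7.

For hardness we turn utility into production, as in [12, 17]. In a market from Theorem 19, create a new good $i^*$ for each agent $i$ and redirect her segments into $i^*$. Let her utility be the amount of $i^*$ she consumes. The three middlemen become three firms, and (A1) and (A2) are preserved.

In a competitive equilibrium each $i^*$ has a positive price, since $i$ is never satiated with it. By the infinite production segments, so does every other good. Hence all goods clear, and each agent $i$ spends her whole income on $i^*$. Taking $\pi_i$ to be the price of $i^*$ gives (E1), (E2) and (E3) in the original market. □

## 10 Discussion

In the Fisher model, price discrimination buys tractability through convexity. In the closed economy our algorithm draws on a different property: once profits are separated from the rest of income, what remains is monotone. The remaining difficulty lies in dividing the profit, which at rank $k$ has $k-1$ degrees of freedom. One degree of freedom can be handled by bisection, and two are enough to encode Brouwer's problem.

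Our algorithm is not combinatorial, and its running time is a large polynomial. By Theorem 17, a flow-based algorithm in the style of [13], even for one middleman, would also be a new algorithm for simple stochastic games. We leave this open.

Finally, without a condition such as (A2), deciding whether a traditional plc market has an equilibrium is NP-complete [23]. We do not know the complexity of this question for a market with a single middleman.
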